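\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\setz}{\mathcal{Z}}
\newcommand{\setd}{\mathcal{D}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\ogeq}[1]{\overset{\text{(#1)}}{\geq}}

\title{Informational Divergence and Decoding Error of\\
Variable Length Matchers between Families of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variable length distribution matcher is considered whose memoryless source $p$ is unknown and whose memoryless target is $F(p)$. The alphabets are finite, $F$ is a given smooth embedding, and $p$ ranges over a compact full-dimensional set of positive distributions. For long codewords and every per-word rate below the entropy ratio, the exact trade-off between un-normalized informational divergence and decoding error is derived. The two can vanish together if and only if $F$ is conformal for the Fisher metric, with a factor that does not exceed the entropy ratio. This factor is then the rate limit. If no rate is prescribed and $F$ stretches Fisher information by at most the entropy ratio, then the best probability of correct decoding at vanishing divergence is the reciprocal of the quasiconformal dilatation of $F$. At vanishing divergence, block codes cannot guarantee any positive probability near a point where $F$ is not conformal.
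\end{abstract}

\section{Introduction}
Parse a binary discrete memoryless source (DMS) by the rooted tree with leaves $\{0,10,11\}$ and write one ternary letter per leaf. If ones have probability $p$, then the output is a DMS with distribution $F(p)=(1-p,\,p(1-p),\,p^2)$. The input can be recovered from the output, and one device works for all $p$.

Now let $F$ be another map from source distributions to target distributions. Two questions arise.
\begin{itemize}
\item[(1)] If we tolerate arbitrarily small divergence and decoding error, does such a device exist, and at which rates?
\item[(2)] If not, how much divergence or error is unavoidable?
\end{itemize}

B\"ocherer and Amjad \cite[Prop.~8]{ba} bound the rate of a variable length matcher by the entropy ratio $\entop(F(p))/\entop(p)$, plus a term for the normalized divergence and a Fano term. We determine how far this converse can be improved when $p$ is unknown, $F$ is a smooth embedding, codewords are long, and rate is counted word by word. Under normalized divergence, the entropy ratio remains the limit. Under un-normalized divergence, a second and geometric obstruction appears. The answer to (1) is that $F$ must preserve angles in the Fisher metric. The answer to (2) is a formula whose two extreme cases are classical measures of angle distortion.

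Earlier work on un-normalized divergence treats a known uniform source. One-to-one block matchers have divergence of order $\log n$ at length $n$ \cite{sg,kramer}, see \cite{dk} for targets with memory. Random invertible encoders achieve vanishing divergence at all rates below the entropy ratio \cite{sawk}. Block matchers with errors are studied in \cite{b2b}. Targets that depend on an unknown source occur in Bernoulli factories \cite{ko,np} and in the comparison of experiments \cite{mpst,ll}, where the input need not be recovered. That equivalent experiments have equal Fisher information is classical \cite{lecam}, and Okamoto, Amari, and Takeuchi \cite{oat} observed that stopping rules rescale the Fisher metric conformally. These two facts suggest the necessary condition in (1). To the best of our knowledge, the coding theorem and the answer to (2) are new.

Sec.~\ref{sec:model} defines the problem, and Sec.~\ref{sec:water} solves an auxiliary minimization. In Sec.~\ref{sec:main}, we state the trade-off and evaluate it. Sec.~\ref{sec:conv} contains the converses. The code construction is in the appendix.

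\section{Matchers between Families of Sources}
\label{sec:model}
\subsection{Sources and Targets}
Let $\setx,\setz$ be finite alphabets and $k=|\setx|-1\geq1$. We identify a distribution on $\setx$ with the vector of its first $k$ entries. The following assumptions hold throughout.
\begin{itemize}
\item $\Theta\subset\mathbb{R}^k$ is a nonempty compact set of strictly positive distributions on $\setx$, and it is the closure of its interior.
\item $F$ is a $C^3$ map from a neighborhood of $\Theta$ to the strictly positive distributions on $\setz$. Both $F$ and its derivative at each point are injective.
\end{itemize}
This excludes a constant target. That case leads to universal compression, whose redundancy grows with the length \cite{cb}.

Logarithms are natural. We write $P_p(x)$ and $Q_p(y)$ for the probabilities of strings $x$ and $y$ under the DMSs $p$ and $F(p)$. The Fisher matrices are
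\begin{align}
I(p)=\sum_{a\in\setx}\frac{\nabla p_a\nabla p_a^T}{p_a},\quad
J(p)=\sum_{z\in\setz}\frac{\nabla F_z\nabla F_z^T}{F_z}.
\end{align}
Let $\lambda_1(p)\geq\dots\geq\lambda_k(p)>0$ be the eigenvalues of $I(p)^{-1}J(p)$. The map $F$ is \emph{conformal} at $p$ with factor $\lambda$ if they all equal $\lambda$. The \emph{entropy ratio} is
\begin{align}
\rho(p)=\entop(F(p))/\entop(p).
\end{align}

\subsection{Codes}
We use the random encoders of \cite[Sec.~V]{ba}. The dictionary $\setd$ and the codebook $\setc$ are the leaf sets of finite complete rooted trees over $\setx$ and $\setz$, and all their words are nonempty. Parsing the source gives a word $D\in\setd$. A random mapping turns $D$ into $Y\in\setc$, and a decoder $g\colon\setc\to\setd$ estimates $D$. No part of the code depends on $p$. The \emph{divergence} at $p$ is $\kl(P_Y\Vert Q_p)$, where $Q_p$ is regarded as a distribution on $\setc$.

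\subsection{Rate and Achievability}
In \cite{ba}, rate is $\expop[\ell(D)]/\expop[\ell(Y)]$, where $\ell$ denotes length. With errors allowed, this ratio can be inflated at will. Extend one unlikely dictionary word by many letters that the encoder ignores. Then $P_Y$ is unchanged and the error probability barely moves. For this reason the Fano term in \cite{ba}, which grows with $|\setd|$, cannot be deleted.

We therefore count rate word by word. A \emph{success at rate $r$} is the event
\begin{align}
g(Y)=D\quad\text{and}\quad\ell(D)\geq r\,\ell(Y).
\end{align}
For $r=0$, success just means correct decoding.

Let $r\geq0$, $s\in[0,1]$, and $\delta\geq0$ be continuous functions on $\Theta$. The triple $(r,s,\delta)$ is \emph{achievable} if there are codes, indexed by $n$, with all codewords of length at least $n$, such that
\begin{align}
\Pr\{\text{success at rate }r(p)\}&\geq s(p)-o(1)\\
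\kl(P_Y\Vert Q_p)&\leq\delta(p)+o(1)
\end{align}
uniformly in $p\in\Theta$ as $n\to\infty$.

\section{Divergence with a Prescribed Component}
\label{sec:water}
\subsection{Notation}
Let $a^+=\max\{a,0\}$. For nonnegative functions, let $M(u,v)=\int\min\{u,v\}$ be their common mass. For $s\in[0,1]$, define
\begin{align}
\Psi(s,\alpha,\beta)=\!\int_0^\infty\!\!\bigl[s-M(s\alpha,b\beta)-(1-b)^+\bigr]^+\frac{db}{b}.\label{eq:psi}
\end{align}

\subsection{Water-Filling}
\begin{proposition}\label{prop:water}
Let $\alpha,\beta$ be probability densities on a domain where $\beta>0$. Every probability density $\mu\geq s\alpha$ on this domain satisfies
$\kl(\mu\Vert\beta)\geq\Psi(s,\alpha,\beta)$.
Equality holds for $\mu=\max\{s\alpha,\kappa\beta\}$, where the level $\kappa\in[0,1]$ is chosen so that $\int\mu=1$.
\end{proposition}
\begin{IEEEproof}
For $u\geq0$, we have
\begin{align*}
u\ln u-u+1=\int_0^1(b-u)^+\frac{db}{b}+\int_1^\infty(u-b)^+\frac{db}{b}.
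\end{align*}
Setting $u=\mu/\beta$ and integrating against $\beta$ gives the known representation (cf.~\cite{sv})
\begin{align}
\kl(\mu\Vert\beta)=\int_0^\infty\Bigl[\int(\mu-b\beta)^+-(1-b)^+\Bigr]\frac{db}{b}.\label{eq:rep}
\end{align}
The bracket is nonnegative, and
\begin{align}
\int(\mu-b\beta)^+\geq\int(s\alpha-b\beta)^+=s-M(s\alpha,b\beta).\label{eq:hockey}
\end{align}
This proves the bound. For $\mu=\max\{s\alpha,\kappa\beta\}$, \eqref{eq:hockey} is an equality if $b\geq\kappa$, and the bracket in \eqref{eq:rep} is zero if $b<\kappa$.
\end{IEEEproof}
The function $\kappa\mapsto\int\max\{s\alpha,\kappa\beta\}$ is continuous, convex, and nondecreasing. It equals $s$ at $0$ and is at least one at $1$. So the level exists, and for $s<1$ it is positive and unique.

\subsection{Gaussian Densities}
Let $\alpha_{p,R}$ and $\beta_p$ be the centered Gaussian densities on $\mathbb{R}^k$ with covariances $(RI(p))^{-1}$ and $J(p)^{-1}$. Set $\alpha_{p,0}=0$ and
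\begin{align}
\Phi_p(s,R)=\Psi(s,\alpha_{p,R},\beta_p).
\end{align}
Note that $\Phi_p(0,R)=0$, and that $\Phi_p(s,0)=\infty$ for $s>0$.
\begin{proposition}\label{prop:gauss}
For $R>0$, the following holds.
\begin{enumerate}
\item Translating either density does not increase $M(s\alpha_{p,R},b\beta_p)$.
\item We have
\begin{align}
\Phi_p(1,R)=\frac12\sum_{i=1}^k\Bigl(\frac{\lambda_i}{R}-1-\ln\frac{\lambda_i}{R}\Bigr).\label{eq:stein}
\end{align}
\item For $s>0$, we have $\Phi_p(s,R)=0$ if and only if $R\geq\lambda_1$ and $s\leq\prod_i\sqrt{\lambda_i/R}$.
\item $\Phi$ is continuous in $(p,s,R)$. It is lower semicontinuous when $R=0$ is included.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The common mass is the integral over $h>0$ of the volume of $\{s\alpha_{p,R}>h\}\cap\{b\beta_p>h\}$. Translates of two centrally symmetric convex sets have the largest intersection when they are concentric \cite{anderson}. This gives 1).

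A linear change of variables turns the two covariances into $\operatorname{diag}(\lambda_i/R)$ and the identity. By Prop.~\ref{prop:water}, $\Phi_p(1,R)=\kl(\alpha_{p,R}\Vert\beta_p)$, and $\Phi_p(s,R)=0$ if and only if $s\alpha_{p,R}\leq\beta_p$. This gives 2) and 3).

The integrand in \eqref{eq:psi} is continuous in $(p,s,R)$. This includes $R=0$, because $\alpha_{p,R}\to0$ uniformly as $R\to0$. Fatou's lemma gives lower semicontinuity. For $R>0$, the integrand is dominated by its value at $s=1$, whose integral \eqref{eq:stein} is continuous. The generalized dominated convergence theorem gives continuity.
\end{IEEEproof}

\section{Informational Divergence and Decoding Error}
\label{sec:main}
\subsection{Exact Codes: First Attempt}
Suppose a code has zero divergence and zero error on $\Theta$. Data processing then applies in both directions between $D$ and $Y$. With the Leaf Divergence Lemma \cite[Tab.~I]{ba}, we get
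\begin{align*}
\expop_p[\ell(D)]\kl(p\Vert p')=\expop_p[\ell(Y)]\kl(F(p)\Vert F(p')).
\end{align*}
Letting $p'\to p$ shows that $F$ is conformal with factor $\expop_p[\ell(D)]/\expop_p[\ell(Y)]$.

This argument does not survive small errors, because rare words can dominate the expectations. We instead compare what single words reveal about $p$. After scaling, the posterior left by a source word looks like $\alpha_{p,R}$, where $R=\ell(D)/\ell(Y)$. The posterior left by a genuine target word looks like $\beta_p$. If a codeword is decoded correctly with probability $s$, then its actual posterior contains $s\alpha_{p,R}$ as a component. This is the situation of Prop.~\ref{prop:water}.

\subsection{The Trade-Off}
For $0\leq r\leq\rho(p)$, define
\begin{align}
\Delta_p(r,s)=\min\expop[\Phi_p(S,R)]\label{eq:Delta}
\end{align}
where the minimum is over all random pairs $(S,R)$ in $[0,1]\times[r,\rho(p)]$ with $\expop[S]\geq s$. It is attained, by weak compactness and lower semicontinuity. Our main result is the following.
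\begin{proposition}\label{prop:main}
Let $\Theta$ and $F$ be as in Sec.~\ref{sec:model}, and suppose $r<\rho$ on $\Theta$. The triple $(r,s,\delta)$ is achievable if and only if
\begin{align}
\delta(p)\geq\Delta_p(r(p),s(p))\quad\text{for all }p\in\Theta.\label{eq:main}
\end{align}
\end{proposition}
\begin{IEEEproof}
Necessity is Prop.~\ref{prop:conv}. Sufficiency is shown in Appendix~\ref{app:ach}, with the codebook $\setz^n$.
\end{IEEEproof}

\subsection{Vanishing Error}
\begin{proposition}\label{prop:err}
Suppose $r<\rho$ on $\Theta$. Let $R^*(p)$ be the point of $[r(p),\rho(p)]$ closest to $\bar\lambda=\frac1k\sum_i\lambda_i(p)$. Then $(r,1,\delta)$ is achievable if and only if $\delta(p)\geq\Phi_p(1,R^*(p))$ on $\Theta$. Where $r\leq\bar\lambda\leq\rho$, this bound equals
\begin{align}
\ln\frac{\bar\lambda^{k/2}}{\sqrt{\lambda_1\dotsb\lambda_k}}.\label{eq:amgm}
\end{align}
\end{proposition}
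\begin{IEEEproof}
For $s=1$, we have $S=1$ in \eqref{eq:Delta}. The expression \eqref{eq:stein} decreases for $R<\bar\lambda$ and increases for $R>\bar\lambda$.
\end{IEEEproof}
The bound is finite, so every rate below $\rho$ is achievable with vanishing error and \emph{normalized} divergence $O(1/n)$. Under that criterion, the entropy ratio in \cite[Prop.~8]{ba} cannot be lowered even for an unknown source.

\subsection{Vanishing Divergence}
\begin{proposition}\label{prop:div}
Suppose $r<\rho$ on $\Theta$. Then $(r,s,0)$ is achievable if and only if, at every point of $\Theta$,
\begin{align}
s\leq\begin{cases}\dfrac{\sqrt{\lambda_1\dotsb\lambda_k}}{\max\{r,\lambda_1\}^{k/2}}&\text{if }\lambda_1\leq\rho\\[1ex]
0&\text{if }\lambda_1>\rho.\end{cases}\label{eq:succ}
\end{align}
\end{proposition}
\begin{IEEEproof}
The minimum in \eqref{eq:Delta} is zero if and only if $\Phi_p(S,R)=0$ almost surely for some admissible pair. Now apply part 3) of Prop.~\ref{prop:gauss} and take the smallest possible $R$.
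\end{IEEEproof}
For $r\leq\lambda_1\leq\rho$, the bound \eqref{eq:succ} is $1/K$, where
\begin{align}
K=\lambda_1^{k/2}\big/\sqrt{\lambda_1\dotsb\lambda_k}
\end{align}
is the \emph{outer dilatation} of $F$ from the theory of quasiconformal maps \cite{im}. The fraction in \eqref{eq:amgm} is the same quantity with the normalized Hilbert--Schmidt norm in place of the operator norm. For a ternary source, \eqref{eq:amgm} equals $\ln\frac{K+1/K}{2}$.

\subsection{Vanishing Error and Divergence}
The next statement needs no assumption on word lengths.
\begin{proposition}\label{prop:conformal}
There are codes whose error probability and divergence both tend to zero uniformly on $\Theta$ if and only if $F$ is conformal on $\Theta$ with factor $\lambda(p)\leq\rho(p)$. In this case, and for $r<\rho$, the triple $(r,1,0)$ is achievable if and only if $r\leq\lambda$ on $\Theta$.
\end{proposition}
\begin{IEEEproof}
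Concatenate $n$ independent uses of a code whose error probability and divergence are at most $n^{-2}$. The result has codewords of length at least $n$, and its error probability and divergence are at most $1/n$. So the codes in question exist if and only if $(0,1,0)$ is achievable. The right-hand side of \eqref{eq:succ} equals one if and only if $r\leq\lambda_k=\lambda_1\leq\rho$.
\end{IEEEproof}
The map $p\mapsto2\sqrt p$ carries the Fisher metric to the metric of a round sphere. Suppose that $|\setx|=|\setz|$ and that $\Theta$ has connected interior. For two letters, every $F$ is conformal. For three letters, $F$ must be holomorphic or antiholomorphic in stereographic coordinates. For four or more letters, $F$ must be a M\"obius transformation of the sphere. This follows from Liouville's theorem \cite{im}, which says that there are no other $C^3$ conformal maps between domains of a sphere of dimension at least three.

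\subsection{Example}
Let $F(p)$ be the average of a ternary $p$ and the uniform distribution, and let $\Theta$ be a small disc around $p=(1,10,10)/21$. At this point, the eigendirections are $(0,1,-1)$ and $(2,-1,-1)$, and
\begin{align*}
\lambda_1=\tfrac{5}{17},\quad\lambda_2=\tfrac{5}{68},\quad K=2,\quad\rho\approx1.23.
\end{align*}
A symmetric channel produces the target exactly, so the whole difficulty lies in recovering the input. With no rate requirement, vanishing error costs a divergence of $\ln\frac54\approx0.22$, and vanishing divergence permits correct decoding with probability $\frac12$. As $r\to\rho$, these values become about $1.27$ and $0.12$.

\section{Converses}
\label{sec:conv}
As in the analysis of universal codes \cite{cb}, we put a prior on $p$. We need the following form of the Bernstein--von Mises theorem. The type of a string is its empirical distribution.
\begin{proposition}\label{prop:bvm}
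Let $p$ be interior to a closed ball $B\subset\Theta$. Consider strings $y$ whose lengths tend to infinity and whose types tend to $F(p)$. The density on $B$ proportional to $p'\mapsto Q_{p'}(y)$ has $L^1$ distance $o(1)$ from some Gaussian density with covariance $(\ell(y)J(p))^{-1}$. The same holds with $p,P,I$ in place of $F(p),Q,J$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:bvm}.
\end{IEEEproof}

\subsection{Converse for Variable Length Codes}
\begin{proposition}\label{prop:conv}
Let $(r,s,\delta)$ be achievable and $\theta\in\Theta$. If $r(\theta)>\rho(\theta)$, then $s(\theta)=0$. Otherwise, $\delta(\theta)\geq\Delta_\theta(r(\theta),s(\theta))$.
\end{proposition}
\begin{IEEEproof}
Fix $\eta>0$. Choose a closed ball $B\subset\Theta$ close enough to $\theta$ that on $B$, the functions $r,s,\delta,\rho$ stay within $\eta/2$ of their values at $\theta$. We require the same of $\alpha_{p,1}$ and $\beta_p$ in $L^1$.

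Let the source distribution $\Pi$ be uniform on $B$. Then $\Pi$--$D$--$Y$ is a Markov chain. Let $\hat\alpha_x$ and $\hat\beta_y$ be the densities on $B$ proportional to $P_p(x)$ and $Q_p(y)$. The density of $\Pi$ given $Y=y$ is
\begin{align}
\mu_y=\sum_{x\in\setd}\Pr\{D=x|Y=y\}\,\hat\alpha_x.\label{eq:mix}
\end{align}

\emph{Step 1: Types.} Fix $p\in B$ and $\xi>0$. Let $E$ be the set of codewords whose type is farther than $\xi$ from $F(p)$. All codewords have length at least $n$, so $Q_p(E)\to0$ by the strong law of large numbers. By data processing,
\begin{align}
P_Y(E)\ln\frac1{Q_p(E)}\leq\kl(P_Y\Vert Q_p)+\ln2.
\end{align}
The right-hand side is bounded. Hence the distance between the type of $Y$ and $F(\Pi)$ tends to zero in probability.

Next, fix $L$. The densities $\hat\alpha_x$ with $\ell(x)\leq L$ are bounded by a constant $C_L$. For each $y$, the set of $p\in B$ with $F(p)$ within $\xi$ of the type of $y$ has volume $O(\xi^k)$. The Markov property therefore gives
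\begin{align*}
\Pr\{\ell(D)\leq L\}\leq C_L\,O(\xi^k)+o(1).
\end{align*}
Since $\xi$ is arbitrary, $\ell(D)\to\infty$ in probability. By the strong law, the distance between the type of $D$ and $\Pi$ also tends to zero in probability.

\emph{Step 2: Lengths.} Sum $P_p(g(y))$ over those $y$ for which it is less than $e^{-\sqrt n}Q_p(y)$. This yields
\begin{align*}
\Pr\{g(Y)=D,\;P_\Pi(D)<e^{-\sqrt n}Q_\Pi(Y)\}\leq e^{-\sqrt n}.
\end{align*}
By Step 1, we have in probability
\begin{align*}
-\ln P_\Pi(D)&=\ell(D)[\entop(\Pi)+o(1)]\\
-\ln Q_\Pi(Y)&=\ell(Y)[\entop(F(\Pi))+o(1)].
\end{align*}
Consequently,
\begin{align}
\Pr\{g(Y)=D,\;\ell(D)>(\rho(\theta)+\eta)\ell(Y)\}\to0.\label{eq:len}
\end{align}

\emph{Step 3: Good codewords.} Call $y$ \emph{good} if
\begin{itemize}
\item $r(\theta)-\eta\leq\ell(g(y))/\ell(y)\leq\rho(\theta)+\eta$, and
\item $\hat\alpha_{g(y)}$ and $\hat\beta_y$ are within $\eta$ in $L^1$ of Gaussian densities with covariances $(\ell(g(y))I(\theta))^{-1}$ and $(\ell(y)J(\theta))^{-1}$.
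\end{itemize}
By Step 1, Prop.~\ref{prop:bvm}, and \eqref{eq:len}, the probability of a success with a codeword that is not good tends to zero. For good $y$, set
\begin{align*}
S(y)=\Pr\{D=g(y)|Y=y\},\quad R(y)=\frac{\ell(g(y))}{\ell(y)}.
\end{align*}
For all other $y$, set $S(y)=0$ and $R(y)=\rho(\theta)$. For large $n$,
\begin{align}
\expop[S(Y)]\geq s(\theta)-\eta.\label{eq:ES}
\end{align}
If $r(\theta)>\rho(\theta)$ and $\eta$ is small, then no $y$ is good. This proves the first claim.

\emph{Step 4: Divergence.} Define $\Phi^\eta$ like $\Phi_\theta$, but with $(1+b)\eta$ subtracted inside the bracket of \eqref{eq:psi}. For large $n$, we have
\begin{align}
\delta(\theta)+\eta&\ogeq{a}\expop[\kl(\mu_Y\Vert\hat\beta_Y)]\nonumber\\
&\ogeq{b}\expop[\Psi(S(Y),\hat\alpha_{g(Y)},\hat\beta_Y)]\nonumber\\
&\ogeq{c}\expop[\Phi^\eta(S(Y),R(Y))].\label{eq:chain}
\end{align}
For (a), the average of $\kl(P_Y\Vert Q_p)$ over $B$ is the divergence between two joint laws of $(\Pi,Y)$. We expand it by the chain rule and drop the divergence between the $Y$-marginals. Step (b) uses \eqref{eq:mix} and Prop.~\ref{prop:water}. For (c), replacing the two densities of a good $y$ by Gaussians changes the common mass by at most $(1+b)\eta$. We then rescale by $\sqrt{\ell(y)}$ and center both Gaussians, using part 1) of Prop.~\ref{prop:gauss}.

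Finally, let $\eta\to0$, choosing a large $n$ for each $\eta$. Along a subsequence, $(S(Y),R(Y))$ converges in distribution to a pair $(S,R)$. By \eqref{eq:ES}, this pair is admissible in \eqref{eq:Delta}. By Fatou's lemma, $\Phi^\eta(s,R)$ is jointly lower semicontinuous in $(\eta,s,R)$, and it is nonnegative. So \eqref{eq:chain} gives $\delta(\theta)\geq\expop[\Phi_\theta(S,R)]$.
\end{IEEEproof}

\subsection{Converse for Block Codes}
The probability $1/K$ in Prop.~\ref{prop:div} depends on the freedom to choose the trees.
\begin{proposition}\label{prop:block}
Suppose that codes with $\setd=\setx^{N}$ and $\setc=\setz^n$ achieve $(0,s,0)$, and that $s(\theta)>0$. Then $F$ is conformal at $\theta$, and $N/n$ converges to its factor.
\end{proposition}
\begin{IEEEproof}
Pass to any subsequence with $N/n\to R\in[0,\infty]$, and use the preceding proof with $\eta<s(\theta)/4$. By \eqref{eq:ES}, $S(Y)\geq s(\theta)/2$ with probability at least $s(\theta)/4$. In particular, good codewords exist, so $R<\infty$.

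By Pinsker's inequality, $\expop\lVert\mu_Y-\hat\beta_Y\rVert_1\to0$. With probability tending to one, $\hat\alpha_D$ is within $\eta$ of a Gaussian with covariance $(NI(\theta))^{-1}$. For large $n$, Markov's inequality thus gives a good $y$ with $S(y)\geq s(\theta)/2$ and $\lVert\mu_y-\hat\beta_y\rVert_1\leq\eta$, for which the approximation of $\hat\alpha_D$ fails with conditional probability at most $\eta$. Rescaling \eqref{eq:mix} by $\sqrt n$ and recentering gives
\begin{align}
\lVert\alpha_{\theta,N/n}*W-\beta_\theta\rVert_1\leq5\eta\label{eq:convol}
\end{align}
where $W$ is a probability measure with an atom of mass at least $s(\theta)/2$.

Let $\eta\to0$ and $n\to\infty$. If $R=0$, the convolution tends to zero uniformly, which contradicts \eqref{eq:convol}. So $R>0$, and by \eqref{eq:convol} the measures $W$ are tight. A weak limit $W_0$ has an atom and satisfies $\alpha_{\theta,R}*W_0=\beta_\theta$. Dividing characteristic functions shows that $W_0$ is Gaussian with covariance $J(\theta)^{-1}-(RI(\theta))^{-1}$. A Gaussian measure with an atom has covariance zero, so $J(\theta)=RI(\theta)$.
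\end{IEEEproof}

\appendix
\subsection{Proof of Prop.~\ref{prop:bvm}}
\label{app:bvm}
For a type $t$, let $\Lambda_t=\sum_zt_z\ln F_z$, so that $Q_{p'}(y)=e^{\ell(y)\Lambda_t(p')}$. As $t\to F(p)$, the function $\Lambda_t$ converges in $C^2(B)$ to $\Lambda_{F(p)}$. Since $F$ is injective, this limit has its only maximum at $p$, and its Hessian there is $-J(p)$.

Hence a maximizer $\tau$ of $\Lambda_t$ tends to $p$ and is eventually a stationary point. Moreover, for some $c>0$, we eventually have $\Lambda_t(p')-\Lambda_t(\tau)\leq-c|p'-\tau|^2$ on $B$. With $\ell=\ell(y)$, the function
\begin{align*}
u\mapsto\exp\{\ell[\Lambda_t(\tau+u/\sqrt\ell)-\Lambda_t(\tau)]\},
\end{align*}
set to zero when $\tau+u/\sqrt\ell\notin B$, is thus at most $e^{-c|u|^2}$. It converges pointwise to $e^{-u^TJ(p)u/2}$. Dominated convergence proves the claim. For the source, take the identity map in place of $F$.

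\subsection{Proof of Sufficiency in Prop.~\ref{prop:main}}
\label{app:ach}
The dictionary has short and long words. A short word is mapped invertibly to a codeword with nearly the same maximum likelihood estimate of $p$. A long word determines $p$ very accurately. We give up on decoding it and use it to fill the output distribution up to the level $\kappa$ of Prop.~\ref{prop:water}.

Fix $\eta>0$. It suffices to achieve success probability $s-2\eta-o(1)$ and divergence $\delta+2\eta+o(1)$, since $\eta$ can then be sent to zero slowly. All estimates are uniform in $p\in\Theta$.

\emph{Step 1: Modes.} Fix $p\in\Theta$ and a minimizer in \eqref{eq:Delta}. By \eqref{eq:main} and the law of large numbers, there is a finite mixture of pairs $(\bar s_j,R_j)$ with weights $\bar w_j$ such that
\begin{align}
\sum_j\bar w_j\bar s_j&>s(p)-\eta\label{eq:m1}\\
\sum_j\bar w_j\Phi_p(\bar s_j,R_j)&<\delta(p)+\eta.\label{eq:m2}
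\end{align}
We may assume $r(p)<R_j<\rho(p)$. For $R_j>0$, this follows by continuity. If $R_j=0$, then $\bar s_j=0$ and the value of $R_j$ is irrelevant.

These strict inequalities persist near $p$. A partition of unity gives one finite list of \emph{modes} $(\bar s_j,R_j)$ and continuous weights $\bar w_j(p)$, summing to one, for which \eqref{eq:m1} and \eqref{eq:m2} hold on $\Theta$. On the compact support $\Theta_j$ of $\bar w_j$, we have $r<R_j<\rho$.

The first $m$ source letters select a mode and one of the labels \emph{short} and \emph{long}. As in \cite{elias}, the position of a string in its type class supplies the randomness. For each type class of $\setx^m$, take a point $p'\in\Theta$ nearest to the type. Split the class in the proportions $\bar w_j(p')\bar s_j$ (mode $j$, short) and $\bar w_j(p')(1-\bar s_j)$ (mode $j$, long), up to rounding. Relabel a bounded number of strings so that every combination occurs. Rounding and relabeling affect polynomially many strings, each of exponentially small probability.

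Let $w_j(p)>0$ be the resulting probability of mode $j$, and let $s_j(p)\in(0,1)$ be the conditional probability of \emph{short}. Both are smooth in $p$. As $m\to\infty$, we have $w_j\to\bar w_j$ and $w_js_j\to\bar w_j\bar s_j$ uniformly on $\Theta$. The function $w\,\Phi_p(a/w,R_j)$ is uniformly continuous for $p\in\Theta$ and $0\leq a\leq w\leq1$. So we can fix $m$ such that
\begin{align}
\sum_{j\colon p\in\Theta_j}w_j(p)s_j(p)&>s(p)-2\eta\label{eq:m3}\\
\sum_jw_j(p)\Phi_p(s_j(p),R_j)&<\delta(p)+2\eta.\label{eq:m4}
\end{align}
After these $m$ letters, a short word of mode $j$ has $N_j=\lceil nR_j\rceil$ more letters, and a long word has $n^4$ more. This defines a finite complete dictionary. Let $q$ be the type of the additional letters.

Write $L_{j,p}=\alpha_{p,R_j}/\beta_p$. Let $\kappa_j(p)$ be the level in Prop.~\ref{prop:water} for $(s_j(p),\alpha_{p,R_j},\beta_p)$. It is positive, and it is continuous by uniqueness. The function
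\begin{align}
h_{j,p}=\frac{[\kappa_j(p)-s_j(p)L_{j,p}]^+}{1-s_j(p)}
\end{align}
is bounded and jointly continuous, and $\int h_{j,p}\beta_p=1$. These definitions extend to $p$ near $\Theta$.

\emph{Step 2: The output type.} The codebook is $\setz^n$. If $q$ is farther than $n^{-1/3}$ from $\Theta$, the encoder outputs a fixed codeword. Otherwise it first draws an output type $t$. Let $T_t$ be the class of $t$, and write $Q_p(t)=Q_p(T_t)$. Call $t$ \emph{$q$-typical} if $|t-F(q)|\leq n^{-1/3}$.

Let $\tau=\tau(t)$ maximize $\Lambda_t$ over a fixed compact neighborhood of $\Theta$ in the domain of $F$. Then $\kl(t\Vert F(\tau))\leq\kl(t\Vert F(q))$, and $F^{-1}$ is Lipschitz on the image of this neighborhood. Pinsker's inequality gives
\begin{align}
|\tau-q|=O(|t-F(q)|).\label{eq:mle}
\end{align}
For $q$-typical $t$ and large $n$, the point $\tau$ is thus stationary, and
\begin{align*}
\nabla\Lambda_t(q)=(J(q)+o(1))(\tau-q).
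\end{align*}
The central limit theorem now gives two limits in distribution. If $q\to p$ and $t$ is drawn from $Q_q$, then $\sqrt n(\tau-q)$ tends to $\beta_p$. If $\tau\to p$ and $q$ is the type of $N_j$ letters drawn from $\tau$, then $\sqrt n(q-\tau)$ tends to $\alpha_{p,R_j}$.

By compactness, the probabilities of any fixed ball converge uniformly. So we can let $\epsilon_n\to0$ so slowly that, uniformly for $q$ and $\tau$ within $O(n^{-1/3})$ of $\Theta$,
\begin{align}
G(q)&:=Q_q\{t\text{ is $q$-typical},\;\sqrt n|\tau-q|\leq\epsilon_n\}\nonumber\\
&\;=(1+o(1))\,v_n\beta_q(0)\label{eq:G}\\
G_j(\tau)&:=P_\tau\{\sqrt n|q-\tau|\leq\epsilon_n\}\nonumber\\
&\;=(1+o(1))\,v_n\alpha_{\tau,R_j}(0).\label{eq:Gj}
\end{align}
Here $v_n$ is the volume of a ball of radius $\epsilon_n$ in $\mathbb{R}^k$.

For a short word, draw $t$ from $Q_q$ conditioned on the event in \eqref{eq:G}. For a long word of mode $j$, draw a $q$-typical $t$ with probability proportional to $Q_q(t)\,h_{j,q}(\sqrt n(\tau-q))$. The normalizing constant tends to one.

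\emph{Step 3: The codeword.} For each $t$ that can occur, choose disjoint parts $T_{t,j}\subset T_t$ of sizes $\lfloor w_j(\tau)|T_t|\rfloor$. On the short words $x$ of mode $j$ with $\sqrt n|q-\tau|\leq\epsilon_n$, define the distribution
\begin{align}
V_j(x|t)=\frac{P_\tau(x)}{w_j(\tau)s_j(\tau)G_j(\tau)}.\label{eq:V}
\end{align}
If $\tau$ is within $n^{-1/4}$ of $\Theta_j$, assign to these words disjoint \emph{cells} in $T_{t,j}$ of sizes $\lfloor V_j(x|t)|T_{t,j}|\rfloor$. We have
\begin{align*}
V_j(x|t)&\geq P_\tau(x)=e^{-nR_j\entop(\tau)+o(n)}\\
|T_{t,j}|&=e^{n\entop(F(\tau))+o(n)}.
\end{align*}
Since $R_j<\rho$ on $\Theta_j$, the cells are exponentially large, and rounding costs a factor $1+o(1)$.

Having drawn $t$, the encoder outputs a uniform element of the cell of its input word. This is homophonic substitution \cite{jkm}. If the word has no cell, and in particular if it is long, the encoder outputs a uniform element of $T_{t,j}$. The decoder returns the owner of the cell that contains $Y$, and an arbitrary word if there is none.

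Let $A$ be the event that $|q-p|\leq n^{-1/3}$ for a short word, or $|q-p|\leq n^{-3/2}$ for a long word. By Hoeffding's inequality, $\Pr(A^c)=o(1/n)$. Suppose $n$ is large, $A$ occurs, and the word is short with a mode $j$ such that $p\in\Theta_j$. Then the word has a cell and is decoded correctly, and $\ell(D)\geq nR_j>nr(p)$. By \eqref{eq:m3}, the success probability is at least $s(p)-2\eta-o(1)$.

\emph{Step 4: The likelihood ratio.} Let $\tilde P(y)=\Pr\{Y=y,A\}$. We have $-\ln Q_p(y)=O(n)$, so convexity gives
\begin{align}
\kl(P_Y\Vert Q_p)\leq\sum_y\tilde P(y)\ln\frac{\tilde P(y)}{Q_p(y)}+o(1).\label{eq:trunc}
\end{align}
Fix $y\in T_{t,j}$ with $\tilde P(y)>0$, and set $u=\sqrt n(\tau-p)$. By \eqref{eq:mle}, $|\tau-p|=O(n^{-1/3})$. Write $a\approx b$ if $|\ln(a/b)|\leq o(1)(1+|u|^2)$. From here on, $w_j,s_j,\kappa_j$ are evaluated at $p$.

Let $x$ be a short word that contributes to $\tilde P(y)$. Expand its log-likelihood around $q$, and expand $\Lambda_t$ around $\tau$. Since $m$ is fixed and $\sqrt n|q-\tau|\leq\epsilon_n$, we get
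\begin{align*}
\frac{P_p(x)}{P_\tau(x)}\approx e^{-R_ju^TI(p)u/2},\quad
\frac{Q_q(t)}{Q_p(t)}\approx e^{u^TJ(p)u/2}.
\end{align*}
By \eqref{eq:G}--\eqref{eq:V}, the joint probability of $x$ and $t$ is
\begin{align}
\frac{P_p(x)Q_q(t)}{G(q)}\approx w_js_j\,V_j(x|t)\,Q_p(t)\,L_{j,p}(u).\label{eq:joint}
\end{align}
If $T_{t,j}$ has cells, then only one $x$ contributes, and we divide \eqref{eq:joint} by the size of its cell. Otherwise, we sum over $x$ and divide by $|T_{t,j}|$. In both cases, short words contribute at most
\begin{align}
e^{o(1)(1+|u|^2)}\,s_jL_{j,p}(u)\,Q_p(y).\label{eq:short}
\end{align}

For a long word, $|q-p|\leq n^{-3/2}$ gives $Q_q(t)=(1+o(1))Q_p(t)$. For $\kappa\leq1$, the function $(\kappa-e^a)^+$ is $1$-Lipschitz in each of $\kappa$ and $a$. Therefore
\begin{align*}
h_{j,q}(\sqrt n(\tau-q))\leq h_{j,p}(u)+o(1)(1+|u|^2).
\end{align*}
The long words of mode $j$ have total probability $w_j(1-s_j)$, so they contribute at most
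\begin{align}
\bigl\{[\kappa_j-s_jL_{j,p}(u)]^++o(1)(1+|u|^2)\bigr\}Q_p(y).\label{eq:long}
\end{align}
We add \eqref{eq:short} and \eqref{eq:long}. Since $\kappa_j$ is bounded away from zero,
\begin{align}
\ln\frac{\tilde P(y)}{Q_p(y)}\leq{}&\ln\max\{s_jL_{j,p}(u),\kappa_j\}\nonumber\\
&+o(1)(1+|u|^2).\label{eq:ratio}
\end{align}

\emph{Step 5: The limit.} To obtain uniformity, let the source be any sequence $p_n\to p$ in $\Theta$, and set $U=\sqrt n(\tau-p_n)$. Given a short word of mode $j$, $U$ tends in distribution to $\alpha_{p,R_j}$. Given a long word of mode $j$, it tends to $h_{j,p}\beta_p$. Given the mode alone, its limit is thus
\begin{align*}
\mu_j=\max\{s_j\alpha_{p,R_j},\kappa_j\beta_p\}.
\end{align*}
On $A$, the fourth moment of $U$ is bounded. For short words, this follows from $|U|\leq\sqrt n|q-p_n|+\epsilon_n$. For long words, it follows from \eqref{eq:mle}, because the law of $t$ is at most a constant times $Q_q$.

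The logarithm on the right-hand side of \eqref{eq:ratio} is continuous in $(p,u)$ and is $O(1+|u|^2)$. We may therefore pass to the limit in \eqref{eq:trunc}:
\begin{align*}
\limsup_{n\to\infty}\kl(P_Y\Vert Q_{p_n})&\leq\sum_jw_j\kl(\mu_j\Vert\beta_p)\\
&\overset{\text{(a)}}{=}\sum_jw_j\Phi_p(s_j,R_j)\\
&\overset{\text{(b)}}{<}\delta(p)+2\eta.
\end{align*}
Here (a) is the equality case of Prop.~\ref{prop:water}, and (b) is \eqref{eq:m4}. This completes the proof.

\begin{thebibliography}{99}
\bibitem{ba} G. B\"ocherer and R. A. Amjad, ``Informational divergence and entropy rate on rooted trees with probabilities,'' arXiv:1310.2882, 2013.
\bibitem{sg} P. Schulte and B. C. Geiger, ``Divergence scaling of fixed-length, binary-output, one-to-one distribution matching,'' arXiv:1701.07371, 2017.
\bibitem{kramer} G. Kramer, ``Divergence scaling for distribution matching,'' arXiv:2105.00406, 2021.
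\bibitem{dk} F. Diedolo and G. Kramer, ``Divergence-minimizing distribution matching for parallel channels and channels with memory,'' arXiv:2609.34779, 2026.
\bibitem{sawk} P. Schulte, R. A. Amjad, T. Wiegart, and G. Kramer, ``Invertible low-divergence coding,'' arXiv:2010.10583, 2020.
\bibitem{b2b} G. B\"ocherer and R. A. Amjad, ``Block-to-block distribution matching,'' arXiv:1302.1020, 2013.
\bibitem{ko} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~4, pp.~213--219, 1994.
\bibitem{np} \c{S}. Nacu and Y. Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol.~15, pp.~93--115, 2005.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' arXiv:1906.02838, 2019.
\bibitem{ll} Z. Li and T. Liu, ``Ranking experiments under sequential sampling,'' arXiv:2608.19897, 2026.
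\bibitem{lecam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{oat} I. Okamoto, S. Amari, and K. Takeuchi, ``Asymptotic theory of sequential estimation: Differential geometrical approach,'' \emph{Ann. Statist.}, vol.~19, 1991.
\bibitem{cb} B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{sv} I. Sason and S. Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{im} T. Iwaniec and G. Martin, \emph{Geometric Function Theory and Non-linear Analysis}. Oxford Univ. Press, 2001.
\bibitem{elias} P. Elias, ``The efficient construction of an unbiased random sequence,'' \emph{Ann. Math. Statist.}, vol.~43, 1972.
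\bibitem{jkm} H. N. Jendal, Y. J. B. Kuhn, and J. L. Massey, ``An information-theoretic treatment of homophonic substitution,'' in \emph{Proc. EUROCRYPT}, 1989.
\end{thebibliography}
\end{document}
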